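# An anomalous exponent in the key capacity of Gaussian-beam laser speckle

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Two speckle images of a token, taken before and after a perturbation, can be turned into a shared secret key. Škorić estimated the key length by treating their Gabor coefficients as jointly Gaussian. When the intensity correlation $Q$ is small, his estimate is of order $Q^2$ per unit area. It was offered as an upper bound.*

*We determine how far it can be exceeded, for fully developed speckle with a Gaussian correlation function, white detector noise of fixed strength $\sigma$, and a detector area tending to infinity. For every $\varepsilon>0$, if $\sigma$ is small enough, the key capacity is at least $Q^{1+\varepsilon}$ for all small $Q$. For every $\sigma>0$ it is at most $Q^{1+c(\sigma)}$ for all small $Q$, with $c(\sigma)>0$, even if one party knows its optical field exactly. At low noise the capacity therefore lies between two powers of $Q$ whose exponents are strictly between 1 and 2 and tend to 1 with the noise. The mechanism is of Kosterlitz–Thouless type: one image with low noise reveals the relative optical phase of distant points, with a correlation that decays at most as a small power of the distance.*

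**Keywords:** Physical Unclonable Function, speckle, key capacity, Gabor transform, phase retrieval, Kosterlitz–Thouless phase

## 1 Introduction

### 1.1 Keys from weakly correlated speckle patterns

An optical Physical Unclonable Function answers a laser beam with a speckle pattern [2]. Misalignment or ageing makes a later image differ from the enrolled one. The mutual information of the two images is the key length per token that public helper data can achieve, when many independent tokens are coded together [3].

Škorić [1] modelled the perturbation by independent phase shifts in the source plane, uniform on $(-q,q]$. The amplitudes then have correlation $\sqrt Q=(\sin q)/q$, while the intensities and Gabor coefficients have correlation $Q$. Weakly correlated Gaussian variables share information proportional to their squared correlation. His Gaussian approximation thus gives a key of order $Q^2$ per unit area. A detector that measured the complex amplitude would give order $Q$.

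Later work also uses second order statistics or bit error rates. Fayard et al. [4] obtain a perturbative formula for two weakly correlated speckle images that is quadratic in their cross-correlations. Nikolopoulos [5] bounds the key length for twin tokens through the error rate of binarized Gabor responses. For one-dimensional signals with noise added before detection, Mecozzi and Shtaif [6] show that losing the phase costs at most one bit per mode. An additive bound of that kind says nothing when the rate tends to zero. We know of no earlier lower bound better than order $Q^2$ at fixed detector noise.

### 1.2 Recovering the phase

In two dimensions a noiseless intensity generically determines the amplitude up to trivial ambiguities [7], because its complex zeros form a single sheet [8]. With noise, this works only on patches of bounded size. To detect a correlation $\sqrt Q$, however, one must add about $1/Q$ amplitudes coherently. The phases of arbitrarily many patches therefore have to be aligned.

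Abbe et al. [9] studied such alignment on grids with independent edge measurements; see also [10]. They showed that signs can be aligned across the plane at low noise, whereas angles cannot. We need the rate at which alignment is lost, for dependent errors. The answer resembles the power laws of the XY model [11, 12]. Garban and Sepúlveda [13] found another link between that model and statistical reconstruction.

### 1.3 Contributions and outline of this paper

Section 2 defines the model, to which all results refer, and states the two theorems.

- In Section 3 we show that, at low noise, one image determines relative phases at distance $d$ with correlation at least $cd^{-\eta}$, where $\eta$ tends to zero with the noise.
- In Section 4.1 we deduce the lower bound $Q^{1+\varepsilon}$ for low noise and small $Q$.
- In Section 4.2 we prove the upper bound $Q^{1+c(\sigma)}$ for every noise level and small $Q$.
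- In Section 5 we show that Gabor coefficients on a sufficiently fine grid also obey the lower bound. The expression in [1] is therefore not an upper bound.

The appendices treat phase retrieval on one patch and the removal of vortices.

## 2 The speckle model

### 2.1 Motivation and definitions

With many source regions, the random phase model gives jointly circular Gaussian amplitudes. We take this limit as our model. Škorić starts from a uniformly lit disc, but replaces its intensity correlation by a Gaussian curve before computing the information in the Gabor coefficients. We use the field for which that curve is exact, namely the speckle of a Gaussian beam. We make no claim about the disc.

Let $\hat W,V$ be independent complex white noises on $\mathbb R^2$, and put
$$W=\sqrt Q\,\hat W+\sqrt{1-Q}\,V,\qquad A=\kappa*W,\qquad \kappa(x)=\sqrt{2/\pi}\,e^{-|x|^2}.$$
The intensity $I=|A|^2$ has mean 1 and covariance $e^{-|x-x'|^2}$. As in [1], the detector adds white noise:
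$$Y({\rm d}x)=I(x)\,{\rm d}x+\sigma\,\mathcal N({\rm d}x).$$
The second image $\hat Y$ is obtained in the same way from $\hat W$, with independent detector noise. A subscript $L$ denotes restriction to $[0,L]^2$.

Information is measured in nats. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Bounds on the key capacity

Define
$$K_-=\liminf_{L\to\infty}L^{-2}\,\mathbf I(Y_L;\hat Y_L),\qquad K_+=\limsup_{L\to\infty}L^{-2}\,\mathbf I(Y_L;\hat W).$$
By data processing $K_-\le K_+$. The case of one noiseless and one noisy image lies between the two.

**Theorem 1.** *For every $\varepsilon>0$ there are $\sigma_0,Q_0>0$ such that $K_-\ge Q^{1+\varepsilon}$ whenever $0<\sigma\le\sigma_0$ and $0<Q\le Q_0$.*

**Theorem 2.** *For every $\sigma>0$ there are $c,Q_1>0$ such that $K_+\le Q^{1+c}$ whenever $0<Q\le Q_1$.*

## 3 Phase information in a single image

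### 3.1 Neighbouring sites

Fix a large $R$. The site $u\in\mathbb Z^2$ owns the square block of side $R$ centred at $Ru$. Let $W_u$ be the integral of $W$ against the $L^2$-normalised restriction of $\kappa(\cdot-Ru)$ to this block. The $W_u$ are independent standard complex Gaussians. Write
$$W_u=|W_u|e^{2\pi i\theta_u},\qquad \theta_u\in\mathbb R/\mathbb Z .$$

Let $\omega_u$ consist of $W$ and $\mathcal N$ on the block, together with auxiliary random numbers known to the observer. The $\omega_u$ are independent and identically distributed.

Lattice distances are taken in the maximum norm. Edges and plaquettes are located at their lower left site. A *field* is a translation-covariant function of $\omega$, indexed by sites, edges or plaquettes. It is *$r$-local* if each value depends only on the $\omega_u$ within distance $r$.

**Lemma 1.** *There is an absolute integer $r_*\ge 10$ with the following property. For every $\delta>0$ one can choose $R$, $\sigma$ and a field of angles $a_u=(a_{uv})_{v\sim u}$, computed from $Y$, such that:*

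*(i) with probability at least $1-\delta$, there is a sign $s$ for which $sa_{uv}$ is within $\delta$ of $\theta_v-\theta_u$ for all four neighbours $v$;*

*(ii) for each integer $r\ge r_*$, $a_u$ agrees with an $r$-local field except with probability $\delta^{r^2}$.*

The proof is in Appendix A. The sign is unavoidable, because $W$ and $\overline W$ give the same image.

### 3.2 Making the signs consistent

We orient all edges to the right or upwards.

**Lemma 2.** *Let $\delta'>0$. If $\delta$ is small enough, there is an edge field*
$$\alpha_{uv}=\theta_v-\theta_u+\xi_{uv}\pmod 1,\qquad \xi_{uv}\in[-\tfrac12,\tfrac12),$$
*with the following properties.*

*(a) The observer can compute $\alpha$ up to one global sign.*

*(b) $\mathbb E\xi_e^2\le\delta'$.*

*(c) For $r\ge3r_*$, $\xi_e$ agrees with an $r$-local field $\xi_e^{[r]}\in[-\frac12,\frac12)$ except with probability $e^{-r}$.*

*(d) Replacing $W$ by $\overline W$ negates $\alpha$, almost surely.*

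*Proof.* We use a Peierls argument. Below, $\delta_1,\delta_2,\delta_3$ tend to zero with $\delta$, and $\operatorname{sgn}0=1$.

With $v$ the right neighbour of $u$, put
$$s_u=\operatorname{sgn}\sin 2\pi a_{uv}\cdot\operatorname{sgn}\sin2\pi(\theta_v-\theta_u).$$
Call $u$ *good* if the event in Lemma 1(i) holds and all four differences $\theta_v-\theta_u$ are further than $\delta$ from $0$ and $\frac12$. This has probability at least $1-17\delta$, and the sign in (i) is then $s_u$.

The observer computes $t_{uv}=-\operatorname{sgn}(\sin2\pi a_{uv}\,\sin2\pi a_{vu})$. Call an edge *wrong* if $t_{uv}\ne s_us_v$. An edge between good sites is not wrong.

*Wrong edges are sparse.* Compare successive approximations from Lemma 1(ii). This covers the event that $e$ is wrong by $r$-local events $E_{e,r}$, $r>r_*$, of probability at most $\delta_1^{r^2}$. The first event says that the first approximation is wrong, and the others say that two successive approximations differ.

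Suppose $m$ given edges are wrong. For each, choose an event $E_{e,r}$ that occurs. From the corresponding boxes greedily select a disjoint subfamily whose threefold enlargements cover all $m$ edges. Its radii satisfy $\sum r_i^2\ge m/98$. Disjoint boxes give independent events, so the probability is at most
$$\delta_1^{m/196}\Big(1+\sum_{r\ge1}\delta_1^{r^2/2}\Big)^m\le\delta_2^m .$$
Call a finite connected set of dual edges *weak* if at least a sixth of its edges are wrong. At most $C^m$ connected sets of size $m$ contain a given edge. Hence that edge lies in a weak set of size $m$ with probability at most $\delta_3^m$.

*Decoding.* Give the edges independent auxiliary weights, uniform on $[1,2]$. In a box $\Lambda$, let the signs $s^\Lambda$ minimise the total weight of the edges with $s^\Lambda_us^\Lambda_v\ne t_{uv}$. The minimiser is almost surely unique up to a global sign. Its *walls* are the dual edges across which $s^\Lambda s$ changes sign.

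Deleting a connected component of walls gives the walls of another sign configuration. By minimality, at least a third of the edges in each component are wrong. A component of the union of the walls of two boxes is therefore weak. If it lies in the interior of both boxes, the two sets of walls agree on it, since otherwise exchanging them would improve one minimiser.

It follows that the walls converge as $\Lambda\uparrow\mathbb Z^2$. The limit has finite components, and only finitely many surround any site. Let $\tilde s_u$ be $s_u$ times the parity of the walls separating $u$ from infinity. Then $\tilde s_u\tilde s_v=\lim s^\Lambda_us^\Lambda_v$, so the observer knows $\tilde s$ up to a global sign. Put $\alpha_{uv}=\tilde s_ua_{uv}$. This gives (a).

We have $\tilde s_u=s_u$ unless a weak set surrounds $u$, which gives (b).

For (c), let $r'=\lfloor r/2\rfloor-1$. Unless a weak set of size at least $r'/4$ surrounds $u$, the parity can be read from the wall components of size below $r'/4$ for the box of radius $r'$ about $u$. Compute these from the $r'$-local version of $a$. The error probability is at most
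$$Cr^2\delta^{r'^2}+\sum_{m\ge r'/4}Cm^2\delta_3^m\le e^{-r}.$$

Finally, conjugation preserves $a$ and the walls, and negates $s$. This gives (d). ∎

### 3.3 Removing vortices

We want to average sums of $\alpha$ over many paths, and this requires real numbers instead of angles. Write ${\rm d}\xi$ for the oriented sum of $\xi$ around a plaquette. From $\alpha$ one obtains ${\rm d}\alpha={\rm d}\xi \bmod 1$. An incorrect choice of the integer part is a *vortex*. The next lemma, proved in Appendix B, says that the integer parts can be chosen so that all vortices cancel locally.

**Lemma 3.** *Let $r_0$ be a sufficiently large even integer and $r_{k+1}=r_k^{12}$. If $\delta'$ is small enough in terms of $r_0$, there is a real edge field $\tilde\xi\equiv\xi\pmod1$ such that ${\rm d}\tilde\xi$ is almost surely a function of ${\rm d}\alpha$, and*
$$\tilde\xi=\sum_{k\ge0}\zeta^k,\qquad \zeta^k\text{ is }r_k\text{-local},\qquad \mathbb E(\zeta^k_e)^2\le r_k^{-20}.$$

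### 3.4 Distant sites

**Proposition 4.** *For every $\eta>0$ there are $R,\sigma_0,c>0$ such that, for $\sigma\le\sigma_0$ and all sites $x\neq y$,*
$$\big\|\mathbb E[W_x\overline{W_y}\mid Y]\big\|_2\ge c\,|x-y|^{-\eta}.$$

*Proof.* We choose $r_0$ large, then $\delta'$, then $\delta$, and take $R$ and $\sigma_0$ from Lemma 1. For smaller $\sigma$ the observer can add noise.

*The estimator.* As in [9] we average over paths, but we average real phases instead of their exponentials. Let $D(u)$ be the distance from $u$ to $\{x,y\}$. Take the segment of length $|x-y|$ that is perpendicular to $xy$ and has the same midpoint. Pick a uniform point on it, and follow the broken line from $x$ to $y$ through that point by a lattice path. The expected signed number $c_e$ of passages through $e$ satisfies
$$|c_e|\le \frac{C}{1+D(e)},\qquad c_e=0\ \text{ if }D(e)>C|x-y|.$$

Given $\alpha$, choose a real lift $\tilde\alpha$ with ${\rm d}\tilde\alpha={\rm d}\tilde\xi$. Then $\tilde\alpha-\tilde\xi$ has the same sum along every path from $x$ to $y$, and this sum is $\theta_y-\theta_x$ modulo 1. Thus
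$$\Psi(\alpha):=\exp\Big(2\pi i\sum_ec_e\tilde\alpha_e\Big)=e^{2\pi i(\theta_y-\theta_x)}e^{i\phi},\qquad \phi=2\pi\sum_ec_e\tilde\xi_e .$$
The observer can compute $\Psi(\alpha)+\Psi(-\alpha)$. By Lemma 2(d),
$$\mathbb E\big[(\Psi(\alpha)+\Psi(-\alpha))W_x\overline{W_y}\big]=\mathbb E[Xe^{i\phi}],\qquad X=|W_xW_y|\big(1+e^{4\pi i(\theta_y-\theta_x)}\big).$$
The norm in the proposition is therefore at least $\frac12|\mathbb E Xe^{i\phi}|$. Note that $\mathbb EX=\pi/4$, $\|X\|_2=\sqrt2$ and $\|X\|_4=24^{1/4}$.

*Splitting the error by scale.* Let $S_0$ be the collection of $\omega_u$ with $D(u)<2$. For $n\ge1$, let $S_n$ be the collection with $4^n/2\le D(u)<2\cdot4^n$. These shells are independent.

Expand $\phi-\mathbb E\phi$ into the terms $2\pi c_e(\zeta^k_e-\mathbb E\zeta^k_e)$.

- Let $\Delta_n$ collect the terms with $4^n\le D(e)<4^{n+1}$ and $r_k\le D(e)/2$. It depends only on $S_n,S_{n+1}$.
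- For each $k$, put the remaining terms into $\tau_n$, where $n$ is least with $4^n\ge r_k$. Set the other $\tau_n$ to zero. Then $\tau_n$ depends only on $S_0,\dots,S_{n+1}$.

The sum of $c_e^2$ over the edges in $\Delta_n$ is bounded, so locality gives $\|\Delta_n\|_2\le C\sum_k r_k\cdot r_k^{-10}$. The triangle inequality gives $\|\tau_n\|_2\le Cr_k^{-9}$ for the corresponding $k$. For any prescribed $\gamma\le1/40$, a large $r_0$ therefore ensures
$$\|\Delta_n\|_2\le\gamma,\qquad\|\tau_n\|_2\le\gamma^24^{-n}.$$
Also $\Delta_n=0$ for $n\ge n_1$, where $n_1\le\log_4|x-y|+C$.

*Adding one shell at a time.* Put
$$P_n=X\exp\Big(i\sum_{m<n}(\Delta_m+\tau_m)\Big),\qquad v_n=\mathbb E[P_n\mid S_n],\qquad\mu_n=\mathbb EP_n .$$
Since $|e^{i\tau}-1|^4\le4\tau^2$, Hölder's inequality gives
$$\|P_{n+1}-P_ne^{i\Delta_n}\|_2\le4\gamma2^{-n}.\tag{1}$$
The variable $P_n$ depends only on $S_0,\dots,S_n$, so
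$$\mathbb E[P_ne^{i\Delta_n}\mid S_{n+1}]=\mu_n+\mathbb E[v_n(e^{i\Delta_n}-1)\mid S_{n+1}].$$
As $v_n$ is independent of $S_{n+1}$, the conditional Cauchy–Schwarz inequality bounds the norm of the last term by $\gamma\|v_n\|_2$. Hence
$$\|v_{n+1}-\mu_n\|_2\le\gamma\|v_n\|_2+4\gamma2^{-n}.\tag{2}$$

We claim that $\|v_n\|_2\le2|\mu_n|$ and $|\mu_n|\ge2^{-n-1}$. This holds for $n=0$. If it holds for $n$, the right side of (2) is at most $10\gamma|\mu_n|$. Then
$$|\mu_{n+1}|\ge(1-10\gamma)|\mu_n|,\qquad\|v_{n+1}\|_2\le(1+10\gamma)|\mu_n|,$$
which proves the claim for $n+1$.

By (1), all steps after $n_1$ together change $\mu_n$ by at most $16\gamma|\mu_{n_1}|$. So $|\mathbb EXe^{i\phi}|\ge\frac\pi8(1-10\gamma)^{n_1}$. Choose $\gamma$ with $1-10\gamma\ge4^{-\eta}$. ∎

## 4 Mutual information between perturbed and unperturbed images

### 4.1 The lower bound

We prove Theorem 1. Apply Proposition 4 with $\eta=\varepsilon/5$. Divide the lattice into square cells $\Lambda$ of $n=\lceil Q^{-1/2}\rceil^2$ sites. Write $W_\Lambda$ for the column vector $(W_x)_{x\in\Lambda}$, and define the Hermitian matrix
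$$F_\Lambda=\mathbb E[W_\Lambda W_\Lambda^*-\mathbf 1\mid Y_L].$$
Define $\hat F_\Lambda$ likewise from $\hat W$ and $\hat Y_L$.

By martingale convergence, there is a margin independent of $L$ such that every cell that far inside the detector satisfies
$$\mathbb E|F_{xy}|^2\ge cn^{-\eta}\qquad(x\ne y),\tag{3}$$
with $c$ independent of $n$. We use only these cells. Their number is $M\sim L^2/(R^2n)$.

*The two matrices are correlated.* Expand $\Phi(W)=\mathbb E[F_{xy}\mid W]$ into its Wiener chaos components $\Phi_d$. For $x\ne y$, the variable $W_x\overline{W_y}$ is a unit vector in the second chaos. Mehler's formula gives
$$\mathbb E\big[F_{xy}\overline{\hat F_{xy}}\big]=\sum_dQ^{d/2}\|\Phi_d\|_2^2\ge Q\,\big|\mathbb E[\Phi\,\overline{W_x}W_y]\big|^2=Q\,(\mathbb E|F_{xy}|^2)^2 .$$
The same expansion shows that the terms with $x=y$ are nonnegative. Thus $\mathbb E\operatorname{tr}F_\Lambda\hat F_\Lambda\ge cQn^{2-2\eta}$.

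Let $\hat F'_\Lambda$ equal $\hat F_\Lambda$ if its Frobenius norm is at most $3n$, and zero otherwise. That norm is at most $\mathbb E[|\hat W_\Lambda|^2\mid\hat Y_L]+n$. By the inequalities of Markov and Jensen, truncation occurs with probability at most $e^{-n}\mathbb Ee^{|\hat W_\Lambda|^2/2}=(2/e)^n$. It changes the expected trace by at most $Cn^2(2/e)^{n/2}$. For small $Q$ we obtain
$$\mathbb ET\ge c_0MQn^{2-2\eta},\qquad T=\sum_\Lambda\operatorname{tr}F_\Lambda\hat F'_\Lambda ,$$
with a constant $c_0>0$.

*The statistic is small for independent images.* Let $\mathbb E_0$ denote expectation when the images are independent. For fixed $\hat Y_L$, $T$ is the conditional expectation given $Y_L$ of
$$\sum_\Lambda(W_\Lambda^*\hat F'_\Lambda W_\Lambda-\operatorname{tr}\hat F'_\Lambda).$$
Let $\lambda$ run over the eigenvalues of all the $\hat F'_\Lambda$. For $0\le t\le1/(6n)$, Jensen's inequality and the independence of the $W_x$ give
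$$\mathbb E_0[e^{tT}\mid\hat Y_L]\le\prod_\lambda\frac{e^{-t\lambda}}{1-t\lambda}\le e^{9Mt^2n^2}.$$

The variational formula for relative entropy gives $\mathbf I(Y_L;\hat Y_L)\ge t\,\mathbb ET-\ln\mathbb E_0e^{tT}$. The choice $t=c_0Qn^{-2\eta}/18$ is allowed for small $Q$, and yields
$$K_-\ge cR^{-2}Q^2n^{1-4\eta}\ge c\,Q^{1+4\eta}.$$
This exceeds $Q^{1+\varepsilon}$ for small $Q$. ∎

### 4.2 The upper bound

We prove Theorem 2. In this subsection constants may depend on $\sigma$.

Take the orthonormal basis of functions $e_{u,j}(x)=e^{2\pi ij\cdot x}$ on the unit squares $u+[0,1]^2$, with $u,j\in\mathbb Z^2$. Let $V_i$ and $\hat W_i$ be the resulting standard real Gaussian coordinates, two for each basis function. Put
$$m_i=\big\|\mathbb E[V_i\mid Y_L,\hat W]\big\|_2 .$$

Let $p(y|\hat w)$ be the density of $Y_L$ given finitely many coordinates $\hat w$, relative to its unconditional law. Differentiating the Gaussian kernel gives
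$$\partial_i\ln p=\sqrt{Q/(1-Q)}\;\mathbb E[V_i\mid y,\hat w].$$
Gross's inequality [15] states that $\int p\ln p\le\frac12\int|\nabla p|^2/p$ for a probability density $p$ with respect to standard Gaussian measure. Apply it for each $y$, average over $y$, and let the number of coordinates grow. This yields
$$\mathbf I(Y_L;\hat W)\le\frac Q{2(1-Q)}\sum_im_i^2.\tag{4}$$
It suffices to prove, for $L\ge1$ and small $Q$, that
$$\sum_im_i^{3/2}\le CL^2,\qquad\sup_im_i\le CQ^c.\tag{5}$$
In both parts we reveal extra information, which can only increase $m_i$.

*First bound.* Reveal $|V_i|$ and all other coordinates of $V$. The two signs of $V_i$ give intensities that differ by a function $\delta I$ with $|\delta I|\le C|V_i|\,|A'|\,|\kappa*e_{u,j}|$. Here $A'$ is the amplitude with $V_i$ set to zero.

With $s=\|\delta I\|^2/(4\sigma^2)$, the posterior mean of the sign has mean square $\mathbb E\tanh(s+\sqrt s\,Z)\le s$, where $Z$ is standard normal. Hence
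$$m_i^2\le C\int_{[0,L]^2}|\kappa*e_{u,j}|^2 .$$
Integration by parts in each variable gives
$$|\kappa*e_{u,j}(x)|\le\frac{Ce^{-|x-u|^2/2}}{(1+|j_1|)(1+|j_2|)}.$$
Summing over $u$ and $j$ proves the first bound.

*Second bound.* We use slowly varying rotations, as in proofs of the Mermin–Wagner theorem [14]. Move the origin to the unit square that carries $V_i$. Let $n=\lfloor\frac18\log_{20}(1/Q)\rfloor$, and $\lambda_k=20^k$ for $n\le k<2n$. Let $\chi_k(x)$ be 1 for $|x|\le\lambda_k$, 0 for $|x|\ge2\lambda_k$, and linear in $|x|$ in between.

Take a white noise $V^0$ and independent fair bits $t_k\in\{0,1\}$, and represent $V$ as
$$V=\exp\Big(i\pi\sum_kt_k\chi_k\Big)V^0 .$$
Then $V_i=(-1)^{\sum t_k}V^0_i$. Reveal $V^0$, and let $\Pi$ be the posterior mean of $(-1)^{\sum t_k}$. We have
$$m_i^2\le\mathbb E[(V_i^0)^2\Pi^2]\le(3\,\mathbb E|\Pi|)^{1/2}.$$

Let $V^k$ be the restriction of $V^0$ to $\lambda_k/4\le|x|\le4\lambda_k$. These annuli are disjoint. On $\lambda_k/2\le|x|\le3\lambda_k$ put
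$$H_k=(1-Q)\big(|\kappa*(e^{i\pi\chi_k}V^k)|^2-|\kappa*V^k|^2\big),$$
and put $H_k=0$ elsewhere. The $H_k$ are independent and have disjoint supports.

When evaluating $H_k(x)$ we may subtract the constant $\chi_k(x)$ from $\chi_k$. The two amplitudes then differ by a Gaussian of variance at most $C\lambda_k^{-2}$. The annulus has area $C\lambda_k^2$, so $\mathbb E\|H_k\|^2\le C$.

Write $I_t$ for the intensity when the bits are $t$. Then
$$\mathbb E\Big\|I_t-I_0-\sum_kt_kH_k\Big\|^2_{L^2(\mathbb R^2)}\le C\,20^{4n}\big(Q+e^{-20^n}\big)\le C\sqrt Q.\tag{6}$$
The term $Q$ comes from the cross term with $\kappa*\hat W$, on an area of order $20^{4n}$. The other term comes from the tails of $\kappa$. Indeed, on the support of $V^k$ the rotation is $\pm e^{i\pi t_k\chi_k}$, and near a point outside the supports of the $H_k$ it is a constant sign.

Suppose the intensity were exactly $I_0+\sum t_kH_k$. Each bit would then pass through its own Gaussian channel. With probability at least $\frac12$ its signal $\|H_k\|$ is bounded by a constant, and its two output laws are then at total variation distance at most $1-c$. By independence, $\mathbb E|\Pi|\le(1-c/2)^n$ in this model.

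Now $\mathbb E|\Pi|$ is the largest correlation of the parity with a $\pm1$ guess. Changing the signal by $h$ changes the law of the image by at most $\|h\|/(2\sigma)$ in total variation. By (6), the true model satisfies
$$\mathbb E|\Pi|\le(1-c/2)^n+CQ^{1/4}.$$
This is at most a constant times a positive power of $Q$. It proves (5), and (4) gives the theorem. ∎

## 5 Comparison to the Gaussian estimate

For one Gabor direction, the estimate in Section 4.4.1 of [1] is evaluated as
$$\frac12\sum_p\ln\frac{1+x_p}{1+(1-Q^2)x_p},\qquad x_p=c_1e^{-c_2p^2}.$$
The sum runs over a subset of $(\pi/L)\mathbb Z^2$ set by the sampling grid, and $c_1,c_2$ do not depend on $Q$ or on the grid. Each logarithm is at most $Q^2x_p$. The estimate is therefore at most $C(\sigma)Q^2L^2$ for every grid.

The true information in the Gabor coefficients can be much larger. Fix any Gabor width and nonzero wave vector. The Fourier transform of the filter vanishes only on a line, so its translates by $\bigcup_j2^{-j}R\mathbb Z^2$ span a dense subspace of $L^2(\mathbb R^2)$. Since $\operatorname{Var}\int\varphi\,{\rm d}Y\le(\pi+\sigma^2)\|\varphi\|^2$, the corresponding coefficients determine $Y$.

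By martingale convergence, (3) still holds when $Y_L$ is replaced by the coefficients on $2^{-j}R\mathbb Z^2\cap[0,L]^2$, provided $j$ is large in terms of $Q$, $\sigma$ and the filter. The rest of Section 4.1 is unchanged.

Under the hypotheses of Theorem 1, the two sets of noisy Gabor coefficients thus share at least $Q^{1+\varepsilon}$ nats per unit area as $L\to\infty$. Removing the noise from one set, as in [1], can only increase this. The Gaussian estimate is then too small by a factor of at least $c\,Q^{-1+\varepsilon}$.

## 6 Summary

We have studied the key capacity of Gaussian-beam speckle on a large detector, at fixed white detector noise, as the correlation $Q$ tends to zero. Our results are the following.

- At sufficiently low noise the capacity is at least $Q^{1+\varepsilon}$. The Gaussian approximation predicts order $Q^2$.
- Gabor coefficients on a sufficiently fine grid obey the same lower bound.
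- At every positive noise level the capacity is at most $Q^{1+c(\sigma)}$. No processing of the image reaches the order $Q$ of amplitude detection.

We have not shown that $\ln K_\pm/\ln Q$ converges, and we have not determined the order at high noise. The noise threshold produced by our proof is far below practical values.

## References

1. B. Škorić, The entropy of keys derived from laser speckle, arXiv:0710.5002 (2007).
2. R. Pappu, B. Recht, J. Taylor, N. Gershenfeld, Physical one-way functions, *Science* 297 (2002).
3. R. Ahlswede, I. Csiszár, Common randomness in information theory and cryptography I, *IEEE Trans. Inf. Theory* 39 (1993).
4. N. Fayard, A. Goetschy, R. Pierrat, R. Carminati, Mutual information between reflected and transmitted speckle images, arXiv:1710.03549.
5. G. M. Nikolopoulos, Noise-limited secret key agreement with twin optical physically unclonable functions, arXiv:2607.04936.
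6. A. Mecozzi, M. Shtaif, Information capacity of direct detection optical transmission systems, arXiv:1711.01888.
7. M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, *IEEE Trans. ASSP* 30 (1982).
8. R. G. Lane, W. R. Fright, R. H. T. Bates, Direct phase retrieval, *IEEE Trans. ASSP* 35 (1987).
9. E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava, Group synchronization on grids, *Math. Stat. Learn.* 1 (2018).
10. C. Garban, T. Spencer, Continuous symmetry breaking along the Nishimori line, arXiv:2109.01617.
11. O. McBryan, T. Spencer, On the decay of correlations in SO(n)-symmetric ferromagnets, *Commun. Math. Phys.* 53 (1977).
12. J. Fröhlich, T. Spencer, The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas, *Commun. Math. Phys.* 81 (1981).
13. C. Garban, A. Sepúlveda, Statistical reconstruction of the Gaussian free field and KT transition, arXiv preprint (2020).
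14. C.-E. Pfister, On the symmetry of the Gibbs states in two dimensional lattice systems, *Commun. Math. Phys.* 79 (1981).
15. L. Gross, Logarithmic Sobolev inequalities, *Amer. J. Math.* 97 (1975).
16. R. Bott, On a theorem of Lefschetz, *Michigan Math. J.* 6 (1959).
17. B. Berndtsson, The extension theorem of Ohsawa–Takegoshi and the theorem of Donnelly–Fefferman, *Ann. Inst. Fourier* 46 (1996).
18. H. von Dreifus, A. Klein, A new proof of localization in the Anderson tight binding model, *Commun. Math. Phys.* 124 (1989).

## A Phase retrieval on one patch

In this appendix we prove Lemma 1. Constants are absolute and $R\to\infty$. We write $B_t$ for the ball of radius $t$ about 0 in $\mathbb C^2$. For a holomorphic function $g$ put
$$g^*(z)=\overline{g(\bar z)},\qquad[g](z)=|g(z)|e^{-|z|^2/2}.$$
The amplitude extends to $\mathbb C^2$, and $f(z)=e^{(z_1^2+z_2^2)/2}A(z)$ is an entire Gaussian function with covariance $e^{z\cdot\bar z'}$. On the real plane $[f]^2=I$ and $ff^*=e^{|x|^2}I$.

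### A.1 Regular functions

Call an entire function $g$ *regular* if it satisfies four conditions.

- (R1) $[g]\le R$ on $B_{13R}$.
- (R2) $[g]+[\nabla g]\ge R^{-10}$ on $B_{7R}$.
- (R3) $|g|+|g^*|+|\det(\nabla g,\nabla g^*)|\ge e^{-R}$ at all $z\in B_{7R}$ with $|\operatorname{Im}z|\ge R^{-16}$.
- (R4) The mean of $[g]^2$ is within $R^{-1/3}$ of 1 on each cube of the lattice $R^{2/3}\mathbb Z^4$ that meets $B_{3R}$.

If $g$ is regular, so is $g^*$. Cauchy's estimate and (R1) give $[\nabla^jg]\le C_jR^{j+1}$ on $B_{12R}$.

The function $f$ is regular with probability tending to 1. We check the conditions in turn.

For (R1), the process $[f]$ is stationary on $\mathbb C^2$ and its maximum on a unit ball has Gaussian tails. A union bound suffices. We assume (R1) in the next two steps.

For (R2), at a fixed point we have $\mathbb P([f]+[\nabla f]\le2t)\le Ct^6$. A net of spacing $ct/R^3$ bounds the failure probability by $CR^{16}t^2$. Take $t=R^{-10}$.

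For (R3), fix $z$ with $|\operatorname{Im}z|\ge R^{-16}$. Consider the values and gradients at $z$ and $\bar z$, multiplied by $e^{-|z|^2/2}$. Any unit vector of such data can be interpolated by the normalised reproducing kernels at the two points times cubic polynomials, with Fock norm at most $R^C$. So this Gaussian vector in $\mathbb C^6$ has covariance at least $R^{-C}$, and density at most $R^C$. The event that both values and the determinant are at most $2t$, with gradients at most $CR^2$, therefore has probability at most $R^Ct^5$. A net has $R^Ct^{-4}$ points. Take $t=e^{-R}$.

For (R4), the covariance of $[f]^2$ is $e^{-|z-z'|^2}$. By Chebyshev's inequality each of the $CR^{4/3}$ cubes fails with probability at most $CR^{-2}$.

### A.2 Stability

**Lemma 5.** *There is an absolute constant $K$ with the following property. Let $f,g$ be regular, with $|ff^*-gg^*|\le e^{-KR^2}$ on $B_{7R}$. After possibly replacing $g$ by $g^*$, there is a real $\vartheta$ such that*
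$$[g-e^{i\vartheta}f]\le o(1)\,(1+[f])\quad\text{on }B_{3R/2},$$
*uniformly in $f$ and $g$.*

*Proof.* Call a quantity *negligible* if it is at most $e^{-(cK-C)R^2}$. We take $K$ large at the end. Let $Z=\{f=0\}$ and $\mathcal T=\{[f]<e^{-R^2}\}$.

*Step 1: any two points of $Z\cap B_{4R}$ are joined by a path in $\mathcal T\cap B_{5R}$.* We adapt Bott's proof of the Lefschetz theorem [16]. Put
$$\psi=\ln|f|^2-\tfrac12|z|^2+\operatorname{Re}(a\cdot z)=\ln[f]^2+\tfrac12|z|^2+\operatorname{Re}(a\cdot z).$$
By Sard's theorem we can choose $|a|\le1$ so that all critical points off $Z$ are nondegenerate. The Hessian has negative trace on every complex line, and every real 3-dimensional subspace contains a complex line. So the stable manifolds of the descending gradient flow have dimension at most 2.

Multiply $-\nabla\psi$ by a smooth nonnegative cutoff that is 1 outside $\mathcal T$ and 0 where $[f]\le\frac12e^{-R^2}$. Near the segment joining the two points we have $\psi<9R^2$. Inside $B_{6R}$, the conditions $\psi\le9R^2$ and $[f]\ge\frac12e^{-R^2}$ force $|z|<5R$. Trajectories that start near the segment therefore stay in $B_{5R}$.

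By (R2), the gradient of $\ln[f]^2$ dominates the other terms of $\nabla\psi$ on $\overline{\mathcal T}\cap B_{6R}$. Thus a trajectory that enters $\mathcal T$ stays there. One that never enters converges to a critical point.

A generic, arbitrarily small translation of the segment avoids all stable manifolds, because $1+2<4$. Attach it to the two points by short pieces on which the flow is stationary. Every point of this path eventually enters the open set $\mathcal T$. By compactness the whole path lies in $\mathcal T$ at some finite time.

*Step 2: $g$ or $g^*$ is negligible on all of $Z\cap B_{4R}$.* Let $\rho=R^{-14}$. By (R2) and the derivative bounds, near each $z\in Z\cap B_{6R}$ the set $Z$ is a graph of slope $O(1/R)$ over the disc of radius $\rho$ in its tangent line.

On this graph $|gg^*|\le e^{-KR^2}$. One factor is therefore at most $e^{-KR^2/2}$ on at least half of the boundary circle. Both are at most $e^{CR^2}$. By subharmonicity of the logarithm, that factor is negligible over the disc of radius $\rho/2$. Call it the *type* of $z$.

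Suppose two points within $\rho/10$ have different types. Then $g$ and $g^*$ are both negligible on a disc in $Z$ of radius $\rho/4$. There $\nabla(gg^*)$ is negligible. By Cauchy's estimate so is $\nabla(ff^*)=f^*\nabla f$, and by (R2) so is $f^*$. On the disc of radius $\rho/8$ the derivative of $f^*$ along $Z$ is then negligible, and so is $\det(\nabla f,\nabla f^*)$.

A nearly flat complex disc of radius $\rho/8$ contains a point with $|\operatorname{Im}z|\ge\rho/100$. This contradicts (R3). Nearby points therefore have the same type.

Every point of $\mathcal T\cap B_{5R}$ is within $R^Ce^{-R^2}$ of $Z$. Step 1 now shows that all points of $Z\cap B_{4R}$ have one type. We may assume that it is $g$.

*Step 3: the quotient is nearly constant.* We use the Ohsawa–Takegoshi theorem in the following form [17]. Let $F$ be holomorphic on a ball, with $|F|\le1$ and $\nabla F\ne0$ on $\{F=0\}$. Then every holomorphic $g$ on $\{F=0\}$ has a holomorphic extension $g_0$ to the ball with
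$$\int|g_0|^2\le C\int_{F=0}|g|^2/|\nabla F|^2 .$$
Apply this on $B_{4R}$ with $F=e^{-9R^2}f$. The area of $Z$ there is at most $R^C$, so $g_0$ is negligible on $B_{3.9R}$. The quotient $h=(g-g_0)/f$ is holomorphic on $B_{4R}$.

If $[f](z)<R^{-30}$, then (R2) gives $[f]\ge R^{-30}$ on the circle of radius $\rho$ about $z$ in the direction of steepest change of $f$. By the maximum principle, every holomorphic $u$ satisfies
$$|u(z)|\le R^{30}\max_{|z'-z|\le\rho}[uf](z').$$
The same holds with $f^*$ in place of $f$. On $B_{3R}$ this gives $|h|\le2R^{31}$. Applied twice to
$$(hh^*-1)ff^*=(g-g_0)(g-g_0)^*-ff^*,$$
it shows that $hh^*-1$ is negligible there.

Thus $\ln|h|$ is harmonic and $O(\ln R)$ on $B_{3R}$, and its gradient is $O(R^{-1}\ln R)$ on $B_{5R/2}$. On each cube in (R4) that meets $B_{2R}$, $|h|$ is constant up to a factor $1+o(1)$. Comparing (R4) for $f$ and $g$ gives $\ln|h|=o(1)$ on $B_{2R}$. Hence $\nabla\ln h=o(1/R)$ on $B_{3R/2}$, and $h=e^{i\vartheta}+o(1)$ there. ∎

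### A.3 Proof of Lemma 1

We describe the rule at $u=0$. Tile $[-8R,8R]^2$ with pixels of side $p=R/\lceil e^{K_0R^2}\rceil$, where $K_0$ is a large absolute constant. Set $\sigma=p^2$. The noise in each pixel average then has standard deviation $p$. Round the averages to multiples of $p$.

For each of the countably many outcomes, fix a regular $g$ whose pixel averages of $[g]^2$ are within $2R^2p$ of the rounded values, if one exists. Output
$$a_{0v}=\frac{\arg g(Rv)-\arg g(0)}{2\pi},$$
or zero if this is undefined.

With probability tending to 1, $f$ is regular and every pixel noise is at most $R^2p$. A suitable $g$ then exists. The derivative bounds give $|[f]^2-[g]^2|\le R^Cp$ on the real square, so $|ff^*-gg^*|\le e^{(C-K_0)R^2}$ there. On the polydisc of radius $8R$ the same function is at most $e^{CR^2}$.

Apply the two-constants theorem on half-discs, in one variable after the other. It gives the bound $e^{(C-cK_0)R^2}$ on $B_{7R}$, so Lemma 5 applies when $K_0$ is large. Each $A(Rv)$ is a standard complex Gaussian, and $\|A(Rv)-W_v\|_2\to0$. This proves (i).

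For (ii), apply the same rule after deleting $W$ outside the blocks within distance $r$. The expected change in a pixel average is at most $Ce^{-(r-8)^2R^2}$. Because of the detector noise, a change of size $t$ alters the rounded value with probability at most $Ct/p$. The output therefore changes with probability at most
$$C\exp\big(3K_0R^2-(r-8)^2R^2\big)\le e^{-r^2R^2/2}$$
for all $r$ above an absolute constant $r_*$. For large $R$ this is at most $\delta^{r^2}$. ∎

## B Decoding the vortices

In this appendix we prove Lemma 3. The induction tolerates a bounded number of defects at each scale, as in the multiscale analysis of [18]. Constants are absolute, and $r_0$ is large compared with them. Every choice among finitely many options is made by a translation-covariant rule.

### B.1 The induction

We construct fields $\xi^k=\zeta^0+\dots+\zeta^k$ with $\xi^k\equiv\xi^{[r_k/2]}\pmod 1$, and decoders $\mathcal D_k$. The decoder $\mathcal D_k$ maps plaquette angles to real lifts bounded by $r_k$, and looks no further than $r_k/4$. The *residual charge*
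$$n^k=\mathcal D_k({\rm d}\xi^k\bmod1)-{\rm d}\xi^k$$
is integer-valued and $2r_k$-local. We maintain that $\zeta^k$ is $r_k$-local and
$$|\zeta^k|,|n^k|\le r_k,\qquad\mathbb E(\zeta^k_e)^2\le r_k^{-20},\qquad\mathbb P(n^k_p\ne0)\le r_k^{-300}.\tag{7}$$

For $k=0$ take $\zeta^0=\xi^{[r_0/2]}$, and let $\mathcal D_0$ choose the lift in $[-\frac12,\frac12)$. Then $\mathbb E(\zeta^0_e)^2\le\delta'+e^{-r_0/2}$. A nonzero charge requires an adjacent edge with $|\zeta_e^0|\ge\frac18$. So (7) holds when $\delta'$ is small.

Now assume (7) up to level $k$. Write $r=r_k$, $\rho=r^{11}$ and $J=13$.

### B.2 Tests for charge

Let $\ell_i=r^{10+i/20000}$ for $0\le i\le20000$. For $i\ge1$, let $\psi_i(p)$ be 1 for $|p|\le2\ell_{i-1}$, 0 for $|p|\ge\ell_i/2$, and linear in $\ln|p|$ in between. A real plaquette field $b$ *raises an alarm* at $x$ if
$$\Big|\sum_p\psi_i(p-x)\,b_p\Big|>\tfrac14\quad\text{for some }i.$$
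We claim that
$$\mathbb P({\rm d}\xi^k\text{ raises an alarm at }x)\le Cr^{-4000}.\tag{8}$$

Summation by parts turns a test of ${\rm d}\xi^k$ into $S=\sum_ec_e\xi^k_e$, where $c_e$ is the difference of the test function across $e$. We have $|c_e|\le r^{-10}$ and $\sum c_e^2\le C/\ln r$. The $c_e$ sum to zero in each edge direction, so by stationarity we may centre every $\zeta^j$.

Split the edges into $N_j=2(2r_j+1)^2$ classes, within each of which the $\zeta_e^j$ are independent. Apply Hölder's inequality with weights $2^{-j-1}/N_j$, and use $e^x\le1+x+x^2$ for $|x|\le1$. For $|\lambda|\le r$ this gives
$$\ln\mathbb Ee^{\lambda S}\le\lambda^2\sum_ec_e^2\sum_{j\le k}2^{j+1}N_jr_j^{-20}\le\frac{C\lambda^2r_0^{-18}}{\ln r}.$$
Taking $\lambda=\pm20000\ln r$ proves (8).

### B.3 The next decoder

Given plaquette angles $\beta$, let $b=\mathcal D_k\beta$. Join alarms of $b$ that are within $20J\rho$ of each other, and call the components *groups*. For each group $\Gamma$ of diameter at most $100J^2\rho$, choose an integer field $n_\Gamma$ such that

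- $|n_\Gamma|\le r$;
- its support is covered by $J$ boxes of radius $4r$ and lies within $4J\rho$ of $\Gamma$;
- $b-n_\Gamma$ raises no alarm within $10J\rho$ of $\Gamma$.

If there is no such field, or the group is larger, put $n_\Gamma=0$. Define $\mathcal D_{k+1}\beta=b-\sum_\Gamma n_\Gamma$. The corrections have disjoint supports, and the decoder has range $C\rho\le r_{k+1}/4$.

For the analysis take $\beta={\rm d}\xi^k\bmod1$, so that $b={\rm d}\xi^k+n^k$. Put $\nu=n^k-\sum_\Gamma n_\Gamma$. Join plaquettes in the support of $\nu$ that are within $2\rho$ of each other.

Consider a component with total charge zero, at most $r^3$ plaquettes, and diameter at most $600\rho$. Pair its opposite unit charges by dual paths in its bounding box. This gives an integer edge field, bounded by $2r^4$, whose curl is $\nu$ on the component and zero elsewhere. Let $m$ be the sum of these fields. Boundedly many of the boxes overlap, so $|m|\le Cr^4$. Define
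$$\zeta^{k+1}=m+\xi^{[r_{k+1}/2]}-\xi^{[r_k/2]}.$$

The locality and the deterministic bounds in (7) follow from the construction. If $m_e\ne0$, then within distance $r_{k+1}$ there is a nonzero value of $n^k$ or an alarm of ${\rm d}\xi^k$. Together with Lemma 2(c), this gives
$$\mathbb P(\zeta^{k+1}_e\ne0)\le Cr^{-276},\qquad\mathbb E(\zeta_e^{k+1})^2\le Cr^{-268}\le r_{k+1}^{-20}.$$

### B.4 The new residual charge

Fix a plaquette $p$, and consider three conditions in the box of radius $r_{k+1}$ about it.

1. $\xi^{[r_{k+1}/2]}=\xi^{[r_k/2]}$.
2. ${\rm d}\xi^k$ raises no alarm.
3. The support of $n^k$ is covered by $J$ boxes of radius $4r$.

If condition 3 fails, there are 14 charged plaquettes at mutual distance above $4r$. By independence this has probability at most $(Cr^{24-300})^{14}=Cr^{-3864}$. With Lemma 2(c) and (8), all three conditions hold except with probability $r^{-3600}=r_{k+1}^{-300}$.

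We show that they imply $n_p^{k+1}=0$. By condition 1, $n_p^{k+1}=\nu_p-({\rm d}m)_p$. This value involves only plaquettes within $C\rho$ of $p$, so the following argument takes place well inside the box.

*Every group has an admissible correction.* Each alarm of $b$ is within $\rho$ of one of the $J$ box centres. So there are at most $J$ groups, each of diameter at most $100J^2\rho$.

Join plaquettes in the support of $n^k$ that are within $\rho$ of each other, and call the components *clumps*. A clump has diameter at most $2J\rho$, and each test sees at most one clump. As a candidate for $n_\Gamma$, take $n^k$ restricted to the clumps that come within $\rho$ of $\Gamma$.

Consider a test of $b-n_\Gamma$ centred within $10J\rho$ of $\Gamma$. If it sees a removed clump, it passes by condition 2. Otherwise it equals the test of $b$. If that test failed, its centre would belong to $\Gamma$ and it would see a clump, which would then have been removed. So the candidate is admissible.

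*Any admissible corrections leave neutral components.* Groups are more than $20J\rho$ apart, so their corrections do not interfere, and $b-\sum n_\Gamma$ raises no alarm. By condition 2, every test of $\nu$ has modulus at most $\frac12$.

The support of $\nu$ is covered by $J+J^2=182$ boxes of radius $4r$. Their centres have fewer than 20000 mutual distances, so some interval $(\ell_{i-1},\ell_i]$ contains none of them. Being within distance $\ell_{i-1}$ is then an equivalence relation on the centres.

The test $\psi_i$ placed at a centre equals 1 on the boxes of its class and 0 on all other boxes. The total charge of that class is thus an integer of modulus at most $\frac12$, so it is zero.

The charges of one class lie in a single component of the support of $\nu$. Hence every component is neutral. It also has at most $182(8r+1)^2\le r^3$ plaquettes and diameter at most $600\rho$. Therefore $({\rm d}m)_p=\nu_p$, which completes the induction.

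By the Borel–Cantelli lemma, at every fixed location and for all large $k$ we have $\zeta^k=0$, $n^k=0$ and $\mathcal D_k({\rm d}\xi^k\bmod1)=\mathcal D_k({\rm d}\alpha)$. So $\tilde\xi=\sum_k\zeta^k$ exists, is congruent to $\xi$, and satisfies ${\rm d}\tilde\xi=\lim_k\mathcal D_k({\rm d}\alpha)$. ∎
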